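# Sharp worst-case recovery thresholds for sparse nonnegative matrix underapproximation with one material per pixel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse nonnegative matrix underapproximation (sparse NMU) decomposes a hyperspectral image one rank-one factor at a time. Gillis and Plemmons proved that, with optimal steps and suitable $\ell_0$ penalties, it finds $r$ materials in $r$ steps when every pixel equals one of $r$ linearly independent signatures. They left open how its robustness depends on the signatures and on the distribution of the materials. We answer this question in the worst case for images with one material per pixel.

Let $c$ bound the cosines between signatures, $\rho$ the brightness ratios within a material, and $\kappa$ the ratios between the numbers of pixels of two materials. Without noise, penalties giving exact recovery exist if $c\rho^r<1$ or $c\rho^4\kappa^{1-1/\rho^2}<1$. The first threshold is exact for every $r\ge2$ when $\kappa$ is unrestricted, and the second for every $\kappa$ when $r$ is unrestricted. We extend the guarantee to entrywise relative noise $\varepsilon$. For constant illumination, angles at least $\theta\in(0,1/2]$ and signature norms within a factor $1/(5\varepsilon)$, the noise threshold is $\theta^2/(4\min\{r,4+2\ln\kappa\})$, up to a factor $1\pm\theta$ in the same two regimes. Finally, for normalized pixels and well-separated materials, a single penalty and a polynomial-time algorithm suffice, even with mixed pixels and outliers, provided these form no large tight cluster.

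*Keywords:* Nonnegative matrix factorization; Underapproximation; Sparsity; Hyperspectral images; Robustness

## 1. Introduction

A hyperspectral image with $m$ pixels and $n$ bands can be stored as a matrix $M\in\mathbb R^{m\times n}_+$ with one spectrum per row. Under linear mixing, $M\approx WH$, where the rows of $H\in\mathbb R_+^{r\times n}$ are the signatures of $r$ materials and $W\in\mathbb R_+^{m\times r}$ contains their abundances. Estimating $W$ and $H$ is a nonnegative matrix factorization (NMF) problem.

Nonnegative matrix underapproximation (NMU) [7] computes the factors successively and keeps each of them below the data, so that the residual stays nonnegative. To separate the materials better, Gillis and Plemmons [8] introduced *sparse NMU*:

$$
\min_{u\ge0,\,v\ge0}\ \|M-uv^T\|_F^2+\mu\|u\|_0\quad\text{such that}\quad uv^T\le M. \tag{1.1}
$$

Starting from $R_1=M$, step $t$ of the recursion solves (1.1) for $R_t$ with a penalty $\mu_t$. It then sets $U_{:t}=u$, $V_{t:}=v^T$ and $R_{t+1}=R_t-uv^T$.

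Their main result [8, Theorem 1] assumes that $M=WH$, that $W$ is binary with one nonzero entry per row, and that $M$ has rank $r$. It states that some choice of penalties returns $W$ and $H$ in $r$ steps. They remark, without a bound, that small noise is tolerated, and they leave a precise description of the non-ideal case for future work [8, Section 3.2].

Later papers added spatial priors to NMU [3] and applied it to robust model fitting [13], but we know of no stronger recovery theorem for (1.1). Guarantees do exist for other methods. The rank-one downdate objective approximately identifies a topic in a nearly separable corpus [2]. Separable NMF algorithms handle mixed pixels, at noise levels that depend on the conditioning of the signatures [1,9]. Closest to our data model, Liu and Tan [12] cluster normalized pixels exactly with a farthest-point rule, provided all pixels lie in narrow, well-separated cones. None of these results describes the solutions of (1.1).

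In this paper, we strengthen [8, Theorem 1] in three ways.

- We remove linear independence, and we allow varying illumination and relative noise under explicit conditions (Theorem 1).
- We show that, without noise, these conditions are exact worst-case thresholds: one in terms of the number of materials, the other in terms of their imbalance (Theorem 2). This also gives the noise threshold for small angles, including its leading constant (Corollary 2).
- For normalized pixels, we prove recovery with a single penalty in the presence of mixed pixels and outliers that form no large tight cluster. The same guarantee holds for an $O(m^2n)$ algorithm (Theorem 3).

Like [8, Theorem 1], Theorem 1 asserts that good penalties exist. All our results concern the $\ell_0$ model, not the $\ell_1$ heuristic of [8].

Section 2 proves the inequality on which the analysis rests. Section 3 treats images with one material per pixel, and Section 4 treats mixed pixels.

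**Notation.** We write $x_i=M_{i:}^T$ and $h_k=H_{k:}^T$, and $\|\cdot\|$ for the Euclidean norm. The *energy* of pixel $i$ is $E_i=\|x_i\|^2$, with extreme values $E_{\min}$ and $E_{\max}$. Inequalities, minima and absolute values of arrays are entrywise. Standard basis vectors are denoted $f_k$.

## 2. Supports of sparse underapproximations

For a feasible pair $(u,v)$ of (1.1), let $K=\{i:u_i>0\}$ be its *support*, and let

$$g_i=E_i-\|x_i-u_iv\|^2\in[0,E_i].$$

Solving (1.1) amounts to maximizing the *gain* $\sum_{i\in K}(g_i-\mu)$. An optimum exists: we may impose $\|v\|=1$, which makes the feasible set compact, and the objective of (1.1) is lower semicontinuous.

The problem separates by rows when $v$ is fixed and by columns when $u$ is fixed. This gives two known facts [7,8]; a similar thresholding rule appears in sparse PCA [10].

**(P1)** Suppose $u$ is optimal for the given $v$. If $i\in K$, then $g_i\ge\mu$ and, when $v\neq0$, $u_i$ is the largest $a$ such that $av\le x_i$. If $i\notin K$, then $E_i-\|x_i-av\|^2\le\mu$ for every $a\ge0$ such that $av\le x_i$.

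**(P2)** If $u\ne0$ and $v$ is optimal for the given $u$, then $v=\min_{i\in K}x_i/u_i$.

The proof of [8, Theorem 1] relaxes the constraint $uv^T\le M$. We exploit it instead.

**Lemma 1.** *For every feasible pair and all $i,j\in K$,*

$$\sqrt{g_ig_j}\le x_i^Tx_j .$$

*In particular, if $u$ is optimal for $v$, then $x_i^Tx_j\ge\mu$ for all $i,j\in K$.*

**Proof.** Let $y_i=x_i-u_iv\ge0$, so that $g_i=u_i^2\|v\|^2+2u_iv^Ty_i$. Expanding the inner product gives

$$x_i^Tx_j=\frac12\Big(\frac{u_j}{u_i}g_i+\frac{u_i}{u_j}g_j\Big)+y_i^Ty_j .$$

The last term is nonnegative, and the first is at least $\sqrt{g_ig_j}$. The second claim follows from (P1). □

The lemma is false without the constraint. Projecting two unit vectors with inner product $c<1$ onto their bisector gives $g_i=g_j=(1+c)/2>c$.

We say that a set $I$ of nonzero pixels has *spread at most* $\omega\in[0,1)$ if, for all $i,j\in I$, there is $a>0$ such that

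$$(1-\omega)x_i\le ax_j\le x_i. \tag{2.1}$$

Spread zero means that the pixels are proportional. Condition (2.1) is unaffected by rescaling the pixels, and it bounds the diameter of $I$ in Hilbert's projective metric [11]. The next lemma is the standard fact that balls in this metric are closed under entrywise minima.

**Lemma 2.** *Let $I$ have spread at most $\omega$, and let $v=\min_{j\in K}x_j/u_j$, where $\emptyset\ne K\subseteq I$ and $u_j>0$. Then for each $i\in I$ there is $a>0$ with $(1-\omega)x_i\le av\le x_i$.*

**Proof.** By (2.1), there are $b_j>0$ with $(1-\omega)b_jx_i\le x_j/u_j\le b_jx_i$. Take the minimum over $j\in K$ and set $a=1/\min_jb_j$. □

## 3. When does sparse NMU recover the materials?

### 3.1. Ideal case

Lemma 1 already improves [8, Theorem 1] in its own setting. The signatures only have to be distinct, the penalty can be taken in an explicit interval, and global optimality is not needed.

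**Proposition 1.** *Let $M=WH$ with $r\ge2$. Assume that $W$ is binary, with one nonzero entry per row and no zero column, and that $H\ge0$ has distinct nonzero rows. Then the interval*

$$\max_{k\ne l}h_k^Th_l<\mu<\max_k\|h_k\|^2$$

*is nonempty. For such $\mu$, let $(u,v)$ be feasible with positive gain, and let each of $u,v$ be optimal for the other. Then $uv^T=W_{:k}H_{k:}$ for some $k$. Moreover, there is a sequence of penalties for which the recursion returns the $r$ factors $W_{:k}H_{k:}$, however ties are broken.*

**Proof.** For $k\ne l$ we have $2h_k^Th_l<\|h_k\|^2+\|h_l\|^2$, so the interval is nonempty. By Lemma 1, $K$ contains only one material $k$. By (P2), $v$ is a positive multiple of $h_k$. Positive gain implies $\|h_k\|^2>\mu$, and (P1) then gives $uv^T=W_{:k}H_{k:}$.

Order the signatures by nonincreasing norm. Choose $\mu_t\in(0,\|h_t\|^2)$ above all those numbers $h_k^Th_l$, with $k=l$ allowed, that are smaller than $\|h_t\|^2$. By induction, the argument above applies at step $t$ and removes a material of norm $\|h_t\|$. □

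### 3.2. Non-ideal case

**Assumption 1.** *The rows of $M\in\mathbb R_+^{m\times n}$ are nonzero and are partitioned into nonempty classes $I_1,\dots,I_r$. Each class has spread at most $\omega\in[0,1)$, and $\|x_i\|\le\rho\|x_j\|$ whenever $i$ and $j$ are in the same class.*

We define the *imbalance* $\kappa$ and three other constants by

$$
\kappa=\frac{\max_k|I_k|}{\min_k|I_k|},\qquad \beta=1-\omega^2,\qquad \tau=\frac{\rho^2}{\beta},\qquad T=\min\{\tau^r,\ \tau^2\kappa^{1-1/\tau}\}.
$$

We say that sparse NMU *recovers the classes* if, for every rule for choosing among optimal solutions, there are penalties $\mu_1,\dots,\mu_r$ for which the supports of the $r$ steps are $I_1,\dots,I_r$ in some order.

**Theorem 1.** *Let $M$ satisfy Assumption 1 with $\omega^2E_{\max}<\beta E_{\min}$. Let $c\in(0,1)$ be such that $x_i^Tx_j\le c\|x_i\|\|x_j\|$ whenever $i,j$ are in different classes and $1/T\le E_i/E_j\le T$. Suppose that*

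$$
\text{(a)}\quad c\,\tau^{r/2}<\beta\qquad\text{or}\qquad\text{(b)}\quad c\,\tau^2\kappa^{1-1/\tau}<1 .
$$

*Then sparse NMU recovers the classes, and the resulting factors satisfy $(1-\omega)M\le UV\le M$.*

Only pixels of comparable energy have to be separated in angle. Materials that differ mainly in intensity, like the road surfaces observed in [8], are therefore allowed.

The difficulty is that a large penalty may split a class, while a small one may merge several. We lower the penalty until the best single-class solution is a whole class. We then show that the gain has grown so fast during this descent that no merged solution can compete.

**Proof.** We first establish the following claim.

*For every $\eta\in[0,\beta E_{\min})$ there is $\mu\in(\eta,E_{\max})$ such that the support of every optimal solution of (1.1) is a class.*

Call a set $K$ *pure* if it is contained in a class; the empty set is pure. For pure $K$, let $A(K)$ be the maximum of $\sum_{i\in K}g_i$ over feasible pairs with support contained in $K$. Taking a pixel of the class as $v$ and using (2.1), we get

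$$\beta\sum_{i\in K}E_i\le A(K)\le\sum_{i\in K}E_i,\qquad A(\{i\})=E_i. \tag{3.1}$$

For $\mu>0$, the largest gain of a pair with pure support is

$$F(\mu)=\max_{K\text{ pure}}\big(A(K)-\mu|K|\big).$$

The function $F$ is convex and piecewise linear. It is positive on $(0,E_{\max})$ and zero from $E_{\max}$ on. A pure set attaining the maximum is *active* at $\mu$. We call $\mu\in(0,E_{\max})$ *good* if every active set is a class, and *bad* otherwise.

*Step 1: bad penalties.* Let $\mu$ be bad, and let $K\subsetneq I_k$ be active. It is nonempty because $F(\mu)>0$. A pair attaining $A(K)$ has support exactly $K$, since otherwise its gain would exceed $F(\mu)$. This pair is optimal for (1.1) restricted to the rows in $I_k$.

Take $i\in I_k\setminus K$. By (P2), Lemma 2 and (P1), we have $\beta E_i\le\mu$. Hence $B_k=\max_{j\in I_k}E_j$ is at most $\rho^2E_i\le\tau\mu$. Together with (3.1) and $F(\mu)>0$, this yields

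$$\mu<B_k\le\tau\mu,\qquad F(\mu)\le(\tau-1)\mu|K|. \tag{3.2}$$

The inequality $\beta E_i\le\mu$ also shows that every $\mu\in(0,\beta E_{\min})$ is good. Let $\mu_*\in[\beta E_{\min},E_{\max}]$ be the supremum of the good penalties.

Suppose $\mu_*<E_{\max}$. Every $\mu\in(\mu_*,E_{\max})$ is bad, so $\tau>1$ by (3.2). Wherever $F$ is differentiable, $F'(\mu)=-|K|$ for each active $K$. Thus (3.2) gives $F(\mu)+(\tau-1)\mu F'(\mu)\le0$ at all but finitely many points of this interval. Since $F$ is continuous and vanishes beyond $E_{\max}$,

$$\mu\mapsto\mu^{1/(\tau-1)}F(\mu)\quad\text{is nonincreasing on }[\mu_*,\infty). \tag{3.3}$$

*Step 2: $E_{\max}\le T\mu_*$.* We may assume $\mu_*<E_{\max}$. By (3.2), the $r$ intervals $[B_k/\tau,B_k)$ cover $(\mu_*,E_{\max})$. Comparing lengths on a logarithmic scale gives $E_{\max}\le\tau^r\mu_*$.

For the other bound, put $\nu=E_{\max}/\tau^2$. We must show $\nu\le\kappa^{1-1/\tau}\mu_*$, so we may assume $\nu>\mu_*$. Let $I$ be the class of a brightest pixel. Its pixels satisfy $\beta E_i\ge E_{\max}/\tau=\tau\nu$, so (3.1) gives

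$$F(\nu)\ge(\tau-1)\nu|I|.$$

Letting $\mu\downarrow\mu_*$ in (3.2) gives $F(\mu_*)\le(\tau-1)\mu_*\kappa|I|$. By (3.3), $(\nu/\mu_*)^{\tau/(\tau-1)}\le\kappa$, as required.

*Step 3: choice of the penalty.* There are good penalties $\mu\le\mu_*$ arbitrarily close to $\mu_*$. Take one with $\mu>\eta$ and with no energy $E_i$ in $[\mu,\mu_*)$. Below, we may move it closer to $\mu_*$.

Let $(u,v)$ be any optimal solution, with support $K$. Its gain is at least $F(\mu)>0$. If $K$ is pure, it is active and hence a class. It therefore suffices to rule out that $K$ meets two classes.

By (P1), the pixels of $K$ have energies in $[\mu_*,E_{\max}]$. Step 2 and Lemma 1 give

$$\mu^2\le g_ig_j\le c^2E_iE_j\qquad\text{for }i,j\in K\text{ in different classes}. \tag{3.4}$$

If $cE_{\max}<\mu_*$, we take $\mu>cE_{\max}$, and (3.4) is impossible. By Step 2, this covers case (b).

*Step 4: the remaining case.* Now (a) holds and $\mu_*\le cE_{\max}<E_{\max}$. Put $\hat c=c/\beta$, so that $\hat c<\tau^{-r/2}<1$. Step 2 gives $\hat c^2E_{\max}<\mu_*$. Using (3.3) and $\tau\ln\tau\ge\tau-1$, we obtain

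$$r\hat c\,F(\mu_*/\hat c)\le r\,\hat c^{\,\tau/(\tau-1)}F(\mu_*)\le re^{-r/2}F(\mu_*)<F(\mu_*).$$

For $\gamma\in(0,1]$, define

$$\Phi(\gamma)=\gamma F(\mu/\gamma)=\max_{S\text{ pure}}\big(\gamma A(S)-\mu|S|\big).$$

This function is nonnegative, nondecreasing and convex. By continuity of $F$, for $\mu$ close enough to $\mu_*$ we have

$$\hat c^2E_{\max}<\mu,\qquad\Phi(\hat c^2)=0,\qquad r\,\Phi(\hat c)<\Phi(1). \tag{3.5}$$

Suppose $K$ meets at least two classes. For each nonempty $K_k=K\cap I_k$, set

$$\gamma_k=\min\Big\{1,\ \max_{i\in K_k}\frac{g_i}{\beta E_i}\Big\}.$$

The contribution of $K_k$ to the gain is at most $\Phi(\gamma_k)$. If $\gamma_k=1$, this follows from the definition of $F$. If $\gamma_k<1$, it follows from

$$\sum_{i\in K_k}g_i\le\gamma_k\beta\sum_{i\in K_k}E_i\le\gamma_kA(K_k).$$

Moreover, (3.4) gives $\gamma_k\gamma_l\le\hat c^2$ for $k\ne l$. Let $\gamma=\max_k\gamma_k$. There are three cases.

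1. If $\gamma=1$, another class meeting $K$ has $\gamma_l\le\hat c^2<1$. Its pixels in $K$ satisfy $g_i\le\hat c^2E_{\max}<\mu$, contrary to (P1).
2. If $\gamma\le\hat c$, the gain is at most $r\Phi(\hat c)<\Phi(1)$.
3. If $\hat c<\gamma<1$, the gain is at most
$$\Psi(\gamma)=\Phi(\gamma)+(r-1)\Phi(\hat c^2/\gamma).$$
The function $\Psi$ is convex on $[\hat c,1]$, because $\Phi$ is convex and nondecreasing and $\gamma\mapsto\hat c^2/\gamma$ is convex. By (3.5), $\Psi(\hat c)<\Phi(1)$ and $\Psi(1)=\Phi(1)$. Hence $\Psi(\gamma)<\Phi(1)$.

Cases 2 and 3 contradict optimality, since $\Phi(1)=F(\mu)$. The claim is proved.

*Step 5: recursion.* Fix $\eta=\omega^2E_{\max}$, computed from the original matrix. When the support of an optimal solution is a class, (P2), Lemma 2 and (P1) give $(1-\omega)x_i\le u_iv\le x_i$ on that class. Its residual rows thus have energy at most $\eta$, and the other rows are unchanged.

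The submatrix formed by the remaining classes satisfies the hypotheses with the same $\rho$, $\omega$ and $c$. Indeed, deleting classes cannot increase $r$, $\kappa$, $T$ or $E_{\max}$, nor decrease $E_{\min}$. The claim provides a penalty $\mu>\eta$ for this submatrix. By (P1), no row of a class already extracted enters an optimal support. The next step therefore extracts a new class, and induction completes the proof. □

Taking $\omega=0$ gives exact recovery under varying illumination.

**Corollary 1.** *Let $M=WH$, where $W\ge0$ has one positive entry per row and no zero column. Suppose that the positive entries of each column of $W$ are within a factor $\rho$ of each other, and that $H\ge0$ has nonzero rows with pairwise cosines at most $c\in(0,1)$. If*

$$c\rho^r<1\qquad\text{or}\qquad c\rho^4\kappa^{1-1/\rho^2}<1,$$

*then sparse NMU with suitable penalties returns $W$ and $H$ in $r$ steps, up to permutation and scaling.*

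For $\rho=1$ the condition is just $c<1$, so this contains [8, Theorem 1].

For entrywise positive signatures, exact recovery requires one material per pixel. Indeed, suppose the recursion returns the true factors and pixel $i$ contains two materials. When the first of them is extracted, row $i$ of the residual is positive. Then $u_i$ could be increased, contrary to (P1).

### 3.3. Tightness of the conditions

**Theorem 2.** *Let $c\in(0,1)$ and $\rho>1$. In each of the following cases there is a matrix $M=WH$ of the form described in Corollary 1, with linearly independent signatures, such that for every $\mu\ge0$ no optimal solution of (1.1) has a class as its support.*

*(a) The number of materials is any prescribed $r\ge2$ with $c\rho^r>1$.*

*(b) The imbalance is at most any prescribed $\kappa\ge1$ with $c\rho^4\kappa^{1-1/\rho^2}>1$.*

**Proof.** Here $\tau=\rho^2$. Both examples use the same building block. Given $q\ge1$ and $\alpha\in(1,\tau)$, set

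$$b_k=\alpha^{q-k}\quad(1\le k\le q),\qquad \xi=\frac{\tau-1}{\tau/\alpha-1}>1 .$$

Choose positive integers $N_k$ with $N_{k+1}>\xi(N_k+1)$. Class $k$ consists of multiples of a unit vector $h_k$: one *dim* pixel of energy $b_k$ and $N_k$ *bright* pixels of energy $\tau b_k$. Whatever other rows $M$ has, we claim:

$$\text{if an optimal solution has support }I_k\text{ with }k\le q,\text{ then }k=q\text{ and }\mu\le1. \tag{3.6}$$

Indeed, (P1) applied to the dim pixel gives $\mu\le b_k$, and the gain is at most $(N_k+1)(\tau b_k-\mu)$. If $k<q$, fitting the bright pixels of class $k+1$ exactly has gain

$$N_{k+1}(\tau b_k/\alpha-\mu)\ge\frac{N_{k+1}}{\xi}(\tau b_k-\mu)>(N_k+1)(\tau b_k-\mu).$$

The first inequality holds because $(\tau/\alpha-y)/(\tau-y)$ decreases for $y\in[0,1]$ and equals $1/\xi$ at $y=1$. This proves (3.6).

(a) Take $q=r$. Since $c^2\tau^r>1$, we can choose $\alpha$ with $c^2\tau\alpha^{r-1}>1$. Let

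$$h_r=f_r,\qquad h_k=cf_r+\sqrt{1-c^2}\,f_k\quad(k<r).$$

These vectors are independent, and their cosines are $c$ or $c^2$.

By (3.6), only the support $I_r$ with $\mu\le1$ has to be excluded. Its gain is at most $\sum_{i\in I_r}(E_i-\mu)$. With $v=f_r$ we can fit $I_r$ exactly and also include a bright pixel of class 1, for which $g_i=c^2\tau\alpha^{r-1}>1\ge\mu$. This gives a strictly larger gain.

(b) We first choose $q$ and $\alpha$ with $c\tau^2b_1>1$, in such a way that the imbalance is at most $\kappa$ for all large $N_1$. If $c\tau^2>1$, take $q=1$.

Otherwise, pick $y$ with $1\le1/(c\tau^2)<y<\kappa^{1-1/\tau}$, and put $\alpha=y^{1/(q-1)}$, so that $b_1=y$. As $\alpha\to1$, we have $\ln\xi\sim\frac{\tau}{\tau-1}\ln\alpha$. Therefore

$$\xi^{q-1}\to y^{\tau/(\tau-1)}<\kappa\qquad(q\to\infty).$$

Fix $q$ with $\alpha<\tau$ and $\xi^{q-1}<\kappa$, and set $N_{k+1}=\lfloor\xi(N_k+1)\rfloor+1$. The imbalance $(N_q+1)/(N_1+1)$ then tends to $\xi^{q-1}$ as $N_1\to\infty$.

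Next choose $z\in(1,\tau b_1)$ with $c\tau z>1$. Take $N_1$ large enough that also $N_1(\tau b_1-z)>\tau z$. Add $p$ extra classes, each with $N_1$ pixels of energy $z$ and one pixel of energy $\tau z$. This does not change the imbalance. For all $r=q+p$ classes, use the signatures

$$h_k=\sqrt c\,f_0+\sqrt{1-c}\,f_k\in\mathbb R^{r+1}.$$

They are independent, with all cosines equal to $c$.

If an extra class were an optimal support, then $\mu\le z$, and its gain would be at most

$$N_1(z-\mu)+\tau z<N_1(\tau b_1-\mu).$$

The right-hand side is the gain of the bright pixels of class 1, a contradiction.

By (3.6), only $I_q$ with $\mu\le1$ remains, and its gain is at most $(N_q+1)\tau$. Now take $v=f_0$ and select the brightest pixel of each extra class. The gain is at least $p(c\tau z-1)$, which is larger once $p$ is large enough. □

When $r$ and $\kappa$ are both prescribed, Corollary 1 still has the right order. Define

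$$L=\min\{r,\ 4+2\ln\kappa\}.$$

Since $\kappa^{1-1/\tau}\le\kappa^{\ln\tau}=\tau^{\ln\kappa}$, we have

$$c\,\tau^{L/2}<\beta\quad\Longrightarrow\quad\text{(a) or (b) of Theorem 1}. \tag{3.7}$$

Without noise, $c\rho^L<1$ is thus sufficient.

Conversely, let $1<\rho\le2$, $r\ge2$ and $\kappa\ge4$. Use construction (a) with $q=\min\{r,1+\lfloor\log_4\kappa\rfloor\}$ classes, $\alpha=\rho$ and $N_k=4^k$. This is allowed because $\xi=\rho+1\le3$. Add $r-q$ classes with the same energies and size as class 1, and with signatures $cf_q+\sqrt{1-c^2}f_k$. The argument for (3.6) excludes them too. The imbalance is at most $4^{q-1}\le\kappa$, and recovery fails as soon as $c\rho^{(q+1)/2}>1$. Both exponents, $L$ and $(q+1)/2$, are of order $\min\{r,\ln\kappa\}$.

### 3.4. Noise threshold

We now add noise to the model of [8].

**Corollary 2.** *Let $r\ge2$ and $0<\theta\le1/2$. Let $W$ be as in Proposition 1, let $H\ge0$ have nonzero rows with pairwise angles at least $\theta$, and let $|M-WH|\le\varepsilon WH$. If*

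$$5\varepsilon\max_k\|h_k\|\le\min_k\|h_k\|\qquad\text{and}\qquad\varepsilon\le(1-\theta)\frac{\theta^2}{4L},$$

*then sparse NMU recovers the classes, and $(1-5\varepsilon)WH\le UV\le(1+\varepsilon)WH$.*

*For every such $\theta$, the statement becomes false if $1-\theta$ is replaced by $1+\theta$. Counterexamples exist for each $r\ge2$, and also under each upper bound $\kappa\ge1$ on the imbalance.*

**Proof.** The case $\varepsilon=0$ is Proposition 1, so let $\varepsilon>0$. Assumption 1 holds with

$$\rho=\frac{1+\varepsilon}{1-\varepsilon},\qquad\omega=1-\rho^{-2}=\frac{4\varepsilon}{(1+\varepsilon)^2},$$

as one sees by taking $a=1/\rho$ in (2.1). Since $L\ge2$, we have $\varepsilon\le(1-\theta)\theta^2/8\le1/64$. The first hypothesis gives

$$\omega\sqrt{E_{\max}/E_{\min}}\le\frac{\omega\rho}{5\varepsilon}=\frac{4}{5(1-\varepsilon^2)}<\sqrt\beta .$$

Each pixel is within an angle $\arcsin\varepsilon\le1.01\varepsilon$ of its signature. We may therefore take $c=\cos\varphi$ with $\varphi=\theta-2\arcsin\varepsilon>0$. Then

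$$\ln(1/c)\ge\varphi^2/2\ge\theta^2/2-0.26\,\theta^3 .$$

On the other hand, $\ln\rho\le2\varepsilon+\varepsilon^3$, $\ln(1/\beta)\le16.1\varepsilon^2$ and $1+L/2\le L$. Using $\theta(1-\theta)^2\le4/27$, we get

$$\ln\frac{\tau^{L/2}}{\beta}=L\ln\rho+\Big(1+\frac L2\Big)\ln\frac1\beta\le2L\varepsilon+17L\varepsilon^2\le\frac{\theta^2}2-0.42\,\theta^3 .$$

By (3.7), Theorem 1 applies. The error bound follows from $(1-\omega)(1-\varepsilon)\ge1-5\varepsilon$.

For the converse, let $L'=r$ if $r$ is prescribed, and $L'=4+2\ln\kappa$ if $\kappa$ is prescribed. Put

$$\varepsilon=\frac{(1+\theta)\theta^2}{4L'}<\frac{\theta^2}4,\qquad\rho=\frac{1+\varepsilon}{1-\varepsilon},\qquad c=\cos\theta .$$

We have $\ln\rho\ge2\varepsilon$ and $1-\rho^{-2}=4\varepsilon/(1+\varepsilon)^2$. So the logarithm of $\rho^r$, respectively of $\rho^4\kappa^{1-1/\rho^2}$, is at least

$$\frac{2\varepsilon L'}{(1+\varepsilon)^2}=\frac{(1+\theta)\theta^2}{2(1+\varepsilon)^2}>\frac{\theta^2}{2}\Big(1+\frac{\theta^2}4\Big)\ge\ln\frac1c .$$

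The strict inequality uses $(1+\theta^2/4)^3<1+\theta$. Theorem 2 now gives a matrix on which the first step fails for every penalty, and this matrix has $L\le L'$.

Each of its classes consists of copies of two vectors $x$ and $\rho x$. These equal $(1-\varepsilon)h$ and $(1+\varepsilon)h$ for $h=x/(1-\varepsilon)$, so the matrix has the required form. Finally, all its energies lie in $[1,\rho^{2L'}]$. The signature norms are therefore within a factor $\rho^{L'}\le e^{3\varepsilon L'}<2<1/(5\varepsilon)$. □

When the signatures have zero entries, relative noise cannot be replaced by an absolute noise level independent of $m$. Take one class with $m-1$ rows $(1,\delta)$ and one row $(1,0)$. A solution with full support and $v\neq0$ has $v_2=0$, so its gain is at most $m(1-\mu)$. Dropping the last row gives the gain $(m-1)(1+\delta^2-\mu)$. This is larger for every $\mu\ge0$ once $(m-1)\delta^2>1$.

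## 4. Algorithm for images with mixed pixels

The examples of Theorem 2 exploit differences in brightness. When all materials are separated in angle, these differences can be removed by normalizing the pixels. Lemma 1 then also lets us handle pixels that belong to no class.

**Assumption 2.** *The rows of $M\ge0$ have unit norm and are partitioned into nonempty classes $I_1,\dots,I_r$ of spread at most $\omega$, and a possibly empty set $I_0$. For some $\mu\in(1/2,1)$, we have $x_i^Tx_j<\mu$ whenever $i$ and $j$ are in different classes among $I_1,\dots,I_r$.*

The set $I_0$ contains the mixed pixels and outliers. Let $s$ be the largest size of a subset of $I_0$ whose pairwise inner products are all at least $\mu$. Write $m_k=|I_k|$ for $k\ge1$, and $\lambda=\sqrt{1-\mu}$.

Rank-one NMU is NP-hard in general [7], but here it is enough to try each pixel as the vector $v$. Choosing the data point that explains the most others is a familiar device from random sample consensus [6] and from greedy clustering with outliers [4].

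**Algorithm 1.** Sparse NMU with pixels as candidates

1. For all $i,j$, compute $a_{ij}=\min\{M_{il}/M_{jl}:M_{jl}>0\}$ and $G_{ij}=\max\{0,\ \lambda^2-\|x_i-a_{ij}x_j\|^2\}$.
2. Set $J=\{1,\dots,m\}$.
3. For $t=1,\dots,r$:
   - choose $j\in\{1,\dots,m\}$ maximizing $\sum_{i\in J}G_{ij}$, and let $K=\{i\in J:G_{ij}>0\}$;
   - set $V_{t:}=x_j^T$, $U_{it}=a_{ij}$ for $i\in K$, and $U_{it}=0$ otherwise;
   - replace $J$ by $J\setminus K$.

If the column sums are updated as indices leave $J$, the total cost is $O(m^2n)$ arithmetic operations.

**Theorem 3.** *Let $M$ satisfy Assumption 2, and suppose that*

$$\frac{s}{\min_km_k}+\frac{2\omega}{\lambda}<1. \tag{4.1}$$

*Run either $r$ optimal steps of sparse NMU with the constant penalty $\mu$, or Algorithm 1. Then the support of each step consists of one whole class $I_k$ and at most $s$ pixels of $I_0$, and each class occurs exactly once. The factor $(u,v)$ that extracts $I_k$ satisfies*

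$$\|x_j-u_jv\|\le\omega+\sqrt{\omega^2+s\lambda^2/m_k}\qquad\text{for all }j\in I_k. \tag{4.2}$$

**Proof.** We argue by induction on the steps. Assume that each earlier step extracted a whole class, that the rows of the other classes are unchanged, and that every modified row has energy at most $\lambda^2$.

Since $\lambda^2<\mu$, modified rows do not enter the support of a vector $u$ that is optimal for its $v$. Both procedures therefore produce a feasible pair for the current residual with two properties:

- $u$ is optimal for $v$;
- the gain is at least that of any feasible pair whose vector $v$ is a pixel of $M$.

Taking a pixel of a remaining class $I_l$ as $v$ and using (2.1), we see that the gain is at least

$$m_l(\lambda^2-\omega^2)\qquad\text{for every remaining class }I_l. \tag{4.3}$$

By Lemma 1, the support $K$ meets at most one class and contains at most $s$ pixels of $I_0$. Each pixel contributes at most $\lambda^2$ to the gain. By (4.1),

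$$s\lambda^2<m_l(\lambda^2-2\omega\lambda)\le m_l(\lambda^2-\omega^2).$$

So $K$ meets exactly one remaining class $I_k$.

Choose $i\in K\cap I_k$ minimizing $d=\|x_i-u_iv\|$. By (P1), $d\le\lambda$, so the gain is at most $m_k(\lambda^2-d^2)+s\lambda^2$. Comparing with (4.3) for $l=k$, and then using (4.1), we obtain

$$d^2\le\omega^2+s\lambda^2/m_k<(\lambda-\omega)^2 .$$

Let $j\in I_k$, and choose $a>0$ with $(1-\omega)x_j\le ax_i\le x_j$. Since both pixels have unit norm, $a\le1$. Then $au_iv\le x_j$, and

$$\|x_j-au_iv\|\le\|x_j-ax_i\|+a\|x_i-u_iv\|\le\omega+d<\lambda .$$

By (P1), $j\in K$ and $u_j\ge au_i$. Hence $I_k\subseteq K$ and (4.2) holds. Finally, (P1) shows that every row in $K$ is left with energy at most $1-\mu=\lambda^2$. This completes the induction. □

We make three observations.

- **Tightness without noise.** For $\omega=0$, condition (4.1) reads $s<\min_km_k$. Equality cannot be allowed. Take $\min_km_k$ copies of a spectrum whose inner products with all other pixels are below $\mu$. They tie with the smallest class and may be extracted in its place.

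- **Mixed pixels may be the large majority.** Take $p\ge2$ copies of each $f_k$ and $p-1$ copies of each $(f_k+f_l)/\sqrt2$ with $k<l$, and let $\mu=3/4$. Then $s=p-1$ and (4.1) holds, while the proportion of pure pixels is $O(1/r)$.

- **The tolerated noise is linear in the angle.** Consider signatures with angles at least $\theta\le1/2$, arbitrary illumination, and relative noise $\varepsilon\le\theta/30$. Normalize the pixels and take $\lambda=0.6\,\theta$. Pixels of different classes make angles of at least $0.93\,\theta$, so their inner products are at most $1-0.42\,\theta^2<\mu$. Also $2\omega/\lambda\le8\varepsilon/\lambda\le4/9$. Theorem 3 therefore applies whenever $s\le\frac12\min_km_k$.

No method can improve this order in $\theta$. For $\varepsilon=\tan(\theta/2)$, the signatures $(1+\varepsilon,1-\varepsilon)$ and $(1-\varepsilon,1+\varepsilon)$ make an angle $\theta$, and the pixel $(1-\varepsilon^2)(1,1)$ is within relative error $\varepsilon$ of both. For relative noise, normalized sparse NMU thus matches the order achieved in [12], and it also allows pixels outside all the cones.

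## 5. Summary and further work

The underapproximation constraint forces any two pixels in an optimal support to have an inner product of at least $\mu$. From the inequality behind this fact, we derived exact worst-case recovery thresholds for noiseless images with one material per pixel, and the corresponding threshold for relative noise at small angles. For normalized images, we also obtained a polynomial-time guarantee that allows mixed pixels under condition (4.1).

We have not settled the equality cases of the two thresholds. When $r$ and $\kappa$ are both prescribed, we know the critical exponent only up to a constant factor. It would also be useful to obtain comparable guarantees for the $\ell_1$ Lagrangian algorithm of [8], and to find out whether Lemma 1 yields optimality certificates like those known for sparse PCA [5].

## References

[1] S. Arora, R. Ge, R. Kannan, A. Moitra, Computing a nonnegative matrix factorization – provably, in: Proc. STOC, 2012.

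[2] M. Biggs, A. Ghodsi, S. Vavasis, Nonnegative matrix factorization via rank-one downdate, in: Proc. ICML, 2008; arXiv:0805.0120.

[3] G. Casalino, N. Gillis, Sequential dimensionality reduction for extracting localized features, Pattern Recognit. 63 (2017); arXiv:1505.06957.

[4] M. Charikar, S. Khuller, D.M. Mount, G. Narasimhan, Algorithms for facility location problems with outliers, in: Proc. SODA, 2001.

[5] A. d'Aspremont, F. Bach, L. El Ghaoui, Optimal solutions for sparse principal component analysis, J. Mach. Learn. Res. 9 (2008) 1269–1294.

[6] M.A. Fischler, R.C. Bolles, Random sample consensus: a paradigm for model fitting with applications to image analysis and automated cartography, Comm. ACM 24 (1981) 381–395.

[7] N. Gillis, F. Glineur, Using underapproximations for sparse nonnegative matrix factorization, Pattern Recognit. 43 (2010) 1676–1687.

[8] N. Gillis, R.J. Plemmons, Sparse nonnegative matrix underapproximation and its application to hyperspectral image analysis, Linear Algebra Appl. 438 (2013) 3991–4007.

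[9] N. Gillis, S.A. Vavasis, Fast and robust recursive algorithms for separable nonnegative matrix factorization, IEEE Trans. Pattern Anal. Mach. Intell. 36 (2014); arXiv:1208.1237.

[10] M. Journée, Y. Nesterov, P. Richtárik, R. Sepulchre, Generalized power method for sparse principal component analysis, J. Mach. Learn. Res. 11 (2010) 517–553.

[11] B. Lemmens, R. Nussbaum, Nonlinear Perron–Frobenius Theory, Cambridge University Press, 2012.

[12] Z. Liu, V.Y.F. Tan, Rank-one NMF-based initialization for NMF and relative error bounds under a geometric assumption, IEEE Trans. Signal Process. 65 (2017); arXiv:1612.08549.

[13] M. Tepper, G. Sapiro, Nonnegative matrix underapproximation for robust multiple model fitting, in: Proc. CVPR, 2017; arXiv:1611.01408.
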